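# The Dawid–Skene Model on Sparse Poisson Graphs and Sharp Bounds on the Error of Its Dense Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt and Zdeborová solved the dense limit of the Dawid–Skene model and observed numerically that it describes sparse instances well. We determine how far this observation can be pushed when tasks are assigned by a Poisson process. At equal effective noise, the sparse model never has a larger minimum mean-squared error than the Gaussian model that governs the dense limit. For zero-mean reliabilities and unbiased labels, the sparse information-theoretic threshold lies between $1$ and $2\ln 2$ times the dense one. Neither constant can be improved uniformly over crowds and task-to-worker ratios. If, in addition, the dense threshold exceeds the stability threshold of message passing, then the first order transition and the failure of belief propagation persist at every admissible degree $d$. In that case the relative error of the dense threshold is of order exactly $1/d$. Finally, for unbiased labels, no sparse crowd attains a smaller mean-squared label error than the dense formula predicts for $8/3$ times the budget, and this factor cannot be lowered below $2$.

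## I. Introduction

In crowdsourcing, the labels of many tasks are inferred from the answers of workers of unknown quality. The standard model is due to Dawid and Skene (DS) [1]. There are $N$ workers with reliabilities $\theta_i\in[-1,1]$ and $M\simeq\alpha N$ tasks with labels $v_j\in\{\pm1\}$. An answer of worker $i$ is correct with probability $(1+\sqrt n\,\theta_i)/2$, where $n\in(0,1]$ sets the overall quality of the crowd. The sparse regime, in which a worker gives a bounded number $d$ of answers on average, has received much attention [2]. Belief propagation (BP) was proposed for it in [3]. On regular graphs, BP was proved optimal in [4] when the mean reliability is positive and each task receives enough answers.

Schmidt and Zdeborová [5] studied the limit of many weak answers. In this limit the problem reduces to rank-one matrix estimation in Gaussian noise [6,7], and $n$ and $d$ enter only through the effective noise
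$$\Delta=\frac{\alpha}{nd}.\tag{1}$$
They found first order transitions, and hard phases in which message passing is suboptimal. Their simulations suggest that these predictions remain relevant at bounded $d$, where their theory does not apply.

The usual link between sparse and dense models is universality of the mutual information [8,9]. It leaves an additive error at fixed $d$, so it cannot show that inference is impossible at any finite degree. Sparse planted models have also been analyzed directly. Variational formulas are known under convexity conditions [10], and weak recovery has been tied to detection and mutual information [11]. Tightness of the stability threshold has been settled for several hypergraph models [12]. The works closest to ours in method are those of Polyanskiy and Wu [13] and of Abbe and Boix-Adserà [14], who obtain impossibility results by comparison with erasure channels and percolation.

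The goal of this paper is to compare the sparse model with the Gaussian one from both sides, and to find the best constants in the comparison. Throughout, the number of answers given by a worker on a task is a Poisson variable. Because an answer is a sign, it always carries at least as much information as a Gaussian observation of the same strength. The excess is bounded by a factor that depends on the quantity considered. For mean-squared errors of arbitrary observables, the optimal factor is $1/(1-n)$. For the information-theoretic threshold of zero-mean crowds with unbiased labels, it is
$$\kappa_n=\frac{(1+\sqrt n)\ln(1+\sqrt n)+(1-\sqrt n)\ln(1-\sqrt n)}{n}=1+\frac n6+\frac{n^2}{15}+\dots\le 2\ln2 .\tag{2}$$

In section II we define the model and prove the comparison, both for the Bayes-optimal estimator and for BP. In section III we bound the shift of the threshold, construct crowds showing that the bounds are optimal, and prove that the first order transition persists. Section IV gives a lower bound on the label error that remains valid at $n=1$, where workers can be perfect. It also treats other assignments and the bitwise error rate.

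## II. Comparison of the Sparse and the Dense Model

### A. Definition of the models

Let $x\in[-1,1]$ and $t\ge0$. For $n\in(0,1]$, the channel $\mathcal C_n(t)$ returns a Poisson$(t/n)$ number of independent signs of mean $\sqrt n\,x$. The channel $\mathcal C_0(t)$ returns $\sqrt t\,x+Z$, with $Z$ standard Gaussian. We call $t$ the strength. In both cases, two independent uses with strengths $t$ and $t'$ are equivalent to one use with strength $t+t'$.

The $\theta_i$ and $v_j$ are drawn independently from known priors $P_\theta$ on $[-1,1]$ and $P_v$ on $\{\pm1\}$. Both priors have positive variance unless stated otherwise. We set
$$w_{ij}=\theta_iv_j,\qquad \sigma^2=\mathbb E\theta^2,\qquad s=1/\Delta,\qquad \alpha_N=M/N\to\alpha\in(0,\infty).$$
In *model $n$*, each $w_{ij}$ is observed through an independent copy of $\mathcal C_n(s/N)$.

For $n>0$ this is the sparse DS model. A task receives $s/n$ answers on average, so $s$ is proportional to the budget. A worker gives $d=\alpha_Ns/n$ answers on average, as in (1). At fixed $\Delta$, varying $n\in(0,1]$ therefore covers all admissible degrees $d\ge\alpha/\Delta$. Model $0$ is the Gaussian model whose solution is used in [5].

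We write $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ for the posterior mean, variance and covariance. The overlap is
$$Q_{N,n}(s)=\mathbb E\langle w_{11}\rangle^2 .$$
It is non-decreasing in $s$, and $\sigma^2-Q_{N,n}$ is the minimum mean-squared error on $w_{11}$.

Let $Q_n(s)$ denote either the limit inferior or the limit superior of $Q_{N,n}(s)$ as $N\to\infty$. The choice is fixed once, and all statements hold for both choices.

### B. Solution of the dense limit

For $x\sim P_x$, define
$$T_x(q)=\mathbb E\big[\mathbb E[x\mid\sqrt q\,x+Z]^2\big],\qquad \psi_x(q)=\frac12\int_0^qT_x .$$
The fixed points of state evolution are the solutions of
$$M_\theta=T_\theta(\alpha sM_v),\qquad M_v=T_v(sM_\theta).\tag{3}$$
We call $s$ *regular* if
$$\psi_\theta(\alpha sM_v)+\alpha\psi_v(sM_\theta)-\tfrac12\alpha sM_\theta M_v$$
has a unique maximizer $(M_\theta^*(s),M_v^*(s))$ among these solutions. Miolane [7, Proposition 2] proved that all but countably many $s>0$ are regular, and that for regular $s$
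$$\lim_{N\to\infty}Q_{N,0}(s)=Q^*(s):=M_\theta^*(s)M_v^*(s).\tag{4}$$

### C. The effect of one more answer

Define
$$\varphi_n(x)=\sum_{k\ge1}\frac{n^{k-1}x^{2k}}{2k(2k-1)},\qquad |x|\le1 .$$
For $n>0$, $n\varphi_n(x)$ is the relative entropy of a sign of mean $\sqrt n\,x$ with respect to a uniform sign. Also $\varphi_0(x)=x^2/2$ and $\kappa_n=2\varphi_n(1)$, with $\kappa_0=1$. The series gives
$$\frac{x^2}2+\frac{nx^4}{12}\le\varphi_n(x)\le\kappa_n\frac{x^2}2 .\tag{5}$$

We now work in a general setting. Take a finite family of variables $x_e\in[-1,1]$, a bounded real variable $f$ and side information $U$, with an arbitrary joint law. A variable may appear several times in the family. Each $x_e$ is observed through an independent channel $\mathcal C_{n_e}(t_e)$, and $Y$ denotes all the outputs. The posterior is taken given $(U,Y)$.

Let $P_0$ be the law of $Y$ when all inputs are zero, and put
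$$D=\mathbb E\ln\frac{\mathrm dP_{Y|U}}{\mathrm dP_0}(Y).$$
The following formulas are variants of the derivative identities for Gaussian and Poisson channels in [15,16].

**Lemma 1.** *The functions $\mathbb E\langle f\rangle^2$ and $D$ are continuously differentiable in the strengths. With the convention $0/0=0$,*
$$\partial_{t_e}\mathbb E\langle f\rangle^2=\mathbb E\,\frac{\operatorname{Cov}(f,x_e)^2}{1-n_e\langle x_e\rangle^2},\qquad \partial_{t_e}D=\mathbb E\,\varphi_{n_e}(\langle x_e\rangle).\tag{6}$$

*Proof.* Drop the index $e$. Increasing $t$ by $\delta$ amounts to adding an independent observation through $\mathcal C_n(\delta)$. Let $\ell(x)$ be its likelihood ratio with respect to input zero, and let $\mathbb E_0$ average its output under input zero. By Bayes' rule and the orthogonality of martingale increments, the two functions increase by
$$\mathbb E\,\mathbb E_0\frac{\operatorname{Cov}(f,\ell)^2}{\langle\ell\rangle}\qquad\text{and}\qquad\mathbb E\,\mathbb E_0\big[\langle\ell\rangle\ln\langle\ell\rangle\big].$$

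Let $n>0$. Exactly one new answer $y$ arrives with probability $\delta/n+O(\delta^2)$, and then $\ell=1+\sqrt n\,yx$. Averaging over a uniform $y$ gives
$$\frac{n\operatorname{Cov}(f,x)^2}{1-n\langle x\rangle^2}\qquad\text{and}\qquad n\varphi_n(\langle x\rangle).$$
If $k\ge2$ answers arrive, the contributions are at most $\|f\|_\infty^2$ and $k\ln2$. These cases add $O(\delta^2)$ in total.

Let $n=0$. Then $\ell=1+\sqrt\delta\,xZ+O(\delta)$ in every $L^p$, uniformly in $x$, and $1/\langle\ell\rangle$ is bounded in every $L^p$. The increments are therefore $\delta\,\mathbb E\operatorname{Cov}(f,x)^2$ and $\delta\,\mathbb E\langle x\rangle^2/2$, up to $O(\delta^{3/2})$.

Since $\operatorname{Cov}(f,x)^2\le\|f\|_\infty^2(1-\langle x\rangle^2)$, the integrands in (6) are bounded. Thus both functions are Lipschitz, with right derivatives (6).

It remains to check that these derivatives are continuous. Condition on the Poisson counts, whose law is continuous in the strengths. The posterior then varies continuously with the Gaussian strengths, through mutually equivalent measures. In particular the event $\langle x\rangle^2=1$ does not change. Dominated convergence concludes the proof. ∎

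We also need a *marked* version of $\mathcal C_n(t)$ for $n>0$. Each answer now comes with an observed mark $b\in[-1,1]$, drawn independently from a fixed law, and has mean $\sqrt n\,bx$. The same proof gives
$$\partial_t\mathbb E\langle f\rangle^2=\mathbb E\,\frac{b^2\operatorname{Cov}(f,x)^2}{1-nb^2\langle x\rangle^2},\tag{7}$$
where $b$ is a fresh mark.

Suppose that $f=x=v$ is a uniform sign and that nothing else is observed. Then (7) is at most $\mathbb Eb^2\,(1-\mathbb E\langle v\rangle^2)$, and integration gives
$$\mathbb E\langle v\rangle^2\le1-\exp(-t\,\mathbb Eb^2).\tag{8}$$

### D. Bayes-optimal error and free energy

In the general setting, let $\mathrm{mmse}_n(\mathbf t)=\mathbb E(f-\langle f\rangle)^2$ when all channels have parameter $n$ and the strengths are $\mathbf t=(t_e)$.

**Theorem 1.** *Let $0\le n'<n\le1$. For every joint law of $((x_e),f,U)$ and every $\mathbf t$,*
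$$\mathrm{mmse}_{n'}\Big(\frac{1-n'}{1-n}\,\mathbf t\Big)\le\mathrm{mmse}_n(\mathbf t)\le\mathrm{mmse}_{n'}(\mathbf t),\tag{9}$$
*where the left inequality requires $n<1$. In this generality both factors multiplying $\mathbf t$ are optimal.*

*Proof.* For $\tau\in[0,1]$, observe each $x_e$ through both $\mathcal C_n(\tau t_e)$ and $\mathcal C_{n'}(c(1-\tau)t_e)$. By Lemma 1,
$$\frac{\mathrm d}{\mathrm d\tau}\mathbb E\langle f\rangle^2=\sum_et_e\,\mathbb E\left[\frac{\operatorname{Cov}(f,x_e)^2}{1-n\langle x_e\rangle^2}-c\,\frac{\operatorname{Cov}(f,x_e)^2}{1-n'\langle x_e\rangle^2}\right].$$
This is non-negative for $c=1$ and non-positive for $c=(1-n')/(1-n)$, which proves (9).

For optimality, take a single non-constant variable $f=x$ with mean $a$ and prior variance $V$. Then
$$\mathrm{mmse}_n(t)=V-\frac{tV^2}{1-na^2}+o(t)\qquad(t\to0).$$
The choices $a=0$ and $a\to1$ give the two factors. ∎

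At fixed $\Delta$, every minimum mean-squared error is therefore non-decreasing in the degree, and the dense limit is the worst case. This holds at every system size. It also covers non-uniform Poisson assignments and the two-coin model of [5]. When $x_e=\pm1$, the channel $\mathcal C_1$ is an erasure channel, and the case $n=1$ of (9) is a comparison of the type used in [13].

Combining (9) with (4) gives
$$Q^*(s)\le Q_n(s)\le Q^*\Big(\frac s{1-n}\Big),\tag{10}$$
where each inequality holds whenever the argument of $Q^*$ is finite and regular.

The upper bound in (10) becomes useless as $n\to1$. The free energy behaves better. Let $F_{N,n}(s,s')=D/N$ when model $n$ is observed at $s$ together with an independent observation of model $0$ at $s'$. Write $F_{N,n}(s)=F_{N,n}(s,0)$. By (6),
$$\partial_sF_{N,n}=\alpha_N\,\mathbb E\varphi_n(\langle w_{11}\rangle),\qquad\partial_{s'}F_{N,n}=\frac{\alpha_N}2\,\mathbb E\langle w_{11}\rangle^2.\tag{11}$$
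By (5) we have $\partial_{s'}F\le\partial_sF\le\kappa_n\partial_{s'}F$. Integrating along straight lines gives
$$F_{N,0}(s+s')\le F_{N,n}(s,s')\le F_{N,0}(\kappa_ns+s').\tag{12}$$
Moreover $F_{N,n}(0)=0$. Since $\kappa_n<2$, we also have, for $0\le r<s$,
$$\frac{\alpha_N}2(s-r)\,Q_{N,n}(r)\le F_{N,n}(s)-F_{N,n}(r)\le\alpha_N(s-r)\,Q_{N,n}(s).\tag{13}$$

### E. Belief propagation and state evolution

Initialize the messages of each task at its true label with probability $\varepsilon$, and at the prior otherwise. The values $\varepsilon=0$ and $\varepsilon=1$ give the uninformative and informative initializations of [5]. We fix the number of iterations and then send $N\to\infty$.

The graph converges locally to a Galton–Watson tree. In this tree a worker has Poisson$(\alpha s/n)$ children and a task has Poisson$(s/n)$ children. BP computes posterior means on the truncated tree.

Let $m_k$ be the second moment of a task's posterior mean after $k$ iterations, so that $m_0=\varepsilon+(1-\varepsilon)(\mathbb Ev)^2$. Let $u_k$ be the same quantity for a worker that receives these task messages.

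**Proposition 1.** *For $0<n<1$,*
$$T_\theta(\alpha sm_k)\le u_k\le T_\theta\Big(\frac{\alpha sm_k}{1-n}\Big),\qquad T_v(su_k)\le m_{k+1}\le T_v\Big(\frac{su_k}{1-n}\Big).\tag{14}$$
*If $\mathbb E\theta=\mathbb Ev=0$, then for every $n\in(0,1]$,*
$$m_{k+1}\le\alpha s^2\sigma^4m_k+\alpha^2s^3m_k^2.\tag{15}$$

*Proof.* Consider a worker and one of its children. The posterior mean $b$ computed in the child's subtree is independent of the worker's reliability $\theta$. Given that subtree and $\theta$, the answer on the connecting edge has mean $\sqrt n\,b\theta$. Thus $\theta$ is observed through a marked channel of strength $\alpha s$ with $\mathbb Eb^2=m_k$. In the same way, a label is observed through a marked channel of strength $s$ with $\mathbb Eb^2=u_k$.

The rate (7) lies between $\mathbb Eb^2$ and $\mathbb Eb^2/(1-n)$ times the Gaussian rate. The interpolation used for Theorem 1 then gives (14).

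For (15), parametrize the worker's channel by $q=tm_k$. By (7), $\partial_q\mathbb E\langle f\rangle^2\le1$ whenever $|f|\le1$. Hence $\mathbb E\langle\theta\rangle^2\le q$ and $\mathbb E\langle\theta^2\rangle^2\le\sigma^4+q$. Using $\operatorname{Var}\theta\le\min\{\langle\theta^2\rangle,1-\langle\theta\rangle^2\}$, we get
$$\partial_q\mathbb E\langle\theta\rangle^2\le\mathbb E\frac{(\operatorname{Var}\theta)^2}{1-\langle\theta\rangle^2}\le\mathbb E\big[\langle\theta^2\rangle^2+\langle\theta\rangle^2\big]\le\sigma^4+2q .$$
So $u_k\le\sigma^4q+q^2$ with $q=\alpha sm_k$. Finally, $m_{k+1}\le su_k$ by (8). ∎

By (14) and induction, BP stays between the state evolution trajectories at noises $\Delta$ and $(1-n)\Delta$. Together with (10), this gives a criterion that also applies to priors of non-zero mean. Suppose that $s$ is regular, and that state evolution at noise $(1-n)\Delta$, started uninformatively, ends with $M_\theta M_v<Q^*(s)$. Then BP from the uninformative initialization is suboptimal for estimating $w$ in the sparse model.

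## III. Phase Diagram at Finite Degree

Throughout this section $\mathbb E\theta=0$ and the labels are uniform.

### A. Shift of the information-theoretic threshold

Define
$$s_n=\inf\{s:Q_n(s)>0\},\qquad\Delta_{\rm IT}(n)=1/s_n,\qquad\Delta_c=1/s_c=\sqrt\alpha\,\sigma^2 .$$
Here $\Delta_c$ is the stability threshold of the trivial fixed point [5].

By (6), $T_x(q)\le q$ for both priors. So (3) has only the zero solution when $\alpha s^2<1$, and $s_0>0$. Also $s_0\le s_c$, since the leading singular vectors of the Gaussian observation are correlated with the signal for $s>s_c$ [17].

Let $J=\inf_{s>s_0}Q_0(s)$ be the jump of the dense overlap. By (4) and monotonicity, $s_0$ and $J$ do not depend on the choice of limit.

**Theorem 2.** *The threshold $\Delta_{\rm IT}(n)$ is non-decreasing in $n\in[0,1]$, and*
$$1+\frac{nJ^2}{12\sigma^2}\le\frac{\Delta_{\rm IT}(n)}{\Delta_{\rm IT}(0)}\le\kappa_n.\tag{16}$$
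*For each $n$, the minimum of this ratio over zero-mean $P_\theta$ and $\alpha>0$ equals $1$, and its supremum equals $\kappa_n$.*

*Proof of monotonicity and of (16).* Monotonicity follows from Theorem 1.

For the upper bound, suppose $\kappa_ns<s_0$. By (13), $F_{N,0}(\kappa_ns)\to0$. By (12), $F_{N,n}(s)\to0$. By (13) again, $Q_{N,n}(r)\to0$ for all $r<s$. Hence $s_n\ge s_0/\kappa_n$.

For the lower bound, take $s>s_0$ and follow the path $(\tau,s-\tau)$ for $0\le\tau\le s$. Apply Theorem 1 with the Gaussian part as side information. It shows that the overlap is at least $Q_{N,0}(s)$ everywhere on the path. By (11), (5) and Jensen's inequality,
$$\frac{\mathrm d}{\mathrm d\tau}F_{N,n}(\tau,s-\tau)\ge\frac{\alpha_Nn}{12}\,\mathbb E\langle w_{11}\rangle^4\ge\frac{\alpha_Nn}{12}\,Q_{N,0}(s)^2 .$$
Therefore $\liminf F_{N,n}(s)\ge\alpha snJ^2/12$.

Now take $r<s_n$. Along a subsequence $Q_{N,n}(r)\to0$. Along it, (13) gives $F_{N,n}(s)\le\alpha(s-r)\sigma^2+o(1)$. Letting $s\downarrow s_0$ and $r\uparrow s_n$ yields
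$$\frac{s_n}{s_0}\le1-\frac{nJ^2}{12\sigma^2},$$
which implies the lower bound in (16). ∎

The last assertion of Theorem 2 follows from the two examples below.

### B. Crowds for which the bounds are sharp

Both examples use the Rademacher–Bernoulli prior of [5],
$$P_\theta=(1-\mu)\delta_0+\frac\mu2(\delta_1+\delta_{-1}).$$

*No spammers.* Take $\mu=1$, so that $s_c=1/\sqrt\alpha$. For $n=1$ and $s<s_c$, the product of the two mean degrees is $\alpha s^2<1$. Worker $1$ and task $1$ then lie in different components with high probability. Flipping all variables of one component preserves the posterior, so in that case $\langle w_{11}\rangle=0$. Hence
$$s_c\le s_1\le s_n\le s_0\le s_c,$$
and the ratio in (16) equals $1$ for every $n$.

*Almost only spammers.* We compare an entropy bound in the sparse model with the fixed point equations of the dense one. Thresholds of entropy type are familiar from sparse principal component analysis [18].

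Let $H$ be the entropy of $P_\theta$. The chain rule for relative entropy gives
$$F_{N,n}(s)=\alpha_Ns\,\mathbb E\varphi_n(\theta)-\frac1NI(\boldsymbol\theta,\mathbf v;Y)\ge\frac{\alpha_Ns\mu\kappa_n}2-H-\alpha_N\ln2 .$$
By (13), for all $n\in[0,1]$,
$$s_n\le\frac{2(H+\alpha\ln2)}{\alpha\mu\kappa_n}.\tag{17}$$
Choose $\alpha=\mu\le1/2$ and put $\Lambda=\ln(1/\mu)$. Since $H\le\mu(\Lambda+1+\ln2)$, we obtain
$$\alpha s_n\le2(\Lambda+3)/\kappa_n.\tag{18}$$

For the dense model, fix $\delta\in(0,1)$ and choose $s$ so that $q:=\alpha s=2(1-\delta)\Lambda$. In the scalar Gaussian channel of strength $x$, the posterior mean is
$$g(B)=\frac{\mu e^{-x/2}\sinh B}{1-\mu+\mu e^{-x/2}\cosh B},\qquad B=x\theta+\sqrt x\,Z .$$
The denominator is the density of $B$ with respect to its law at $\theta=0$, and it is at least $1/2$. Consequently
$$T_\theta(x)\le2\mu^2e^{-x}\,\mathbb E\sinh^2(\sqrt x\,Z)=2\mu^2\sinh x\le3\mu^2x\qquad(x\le1).$$

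We also have $g(B)\le\min\{1,\mu e^{B-x/2}\}\le(\mu e^{B-x/2})^a$ with $a=\delta/2$. For $x\le q$ this gives
$$T_\theta(x)=\mu\,\mathbb Eg(x+\sqrt x\,Z)\le\mu^{1+a}e^{q(a+a^2)/2}\le\mu^{1+\delta^2/4}.$$
The two estimates together show that $T_\theta(x)\le3\mu^{1+\delta^2/4}x$ on $[0,q]$. Every solution of (3) therefore satisfies
$$M_v\le\frac q\mu\,T_\theta(qM_v)\le3q^2\mu^{\delta^2/4}M_v .$$
For small $\mu$ this forces $M_v=M_\theta=0$. Then $s$ is regular and $Q^*(s)=0$, so $\alpha s_0\ge2(1-\delta)\Lambda$. With (18),
$$\frac{\Delta_{\rm IT}(n)}{\Delta_{\rm IT}(0)}\ge\kappa_n\,\frac{(1-\delta)\Lambda}{\Lambda+3}.$$
Sending $\mu\to0$ and then $\delta\to0$ completes the proof of Theorem 2. ∎

### C. First order transition at every degree

We now assume $\Delta_{\rm IT}(0)>\Delta_c$. This is the situation found in [5] for crowds made mostly of spammers. For example, if $\alpha=1/4$ and $\mu=0.01$, then (17) gives $s_0<190$, while $s_c=200$.

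**Theorem 3.** *Suppose $\Delta_{\rm IT}(0)>\Delta_c$. There is $c>0$, depending only on $P_\theta$ and $\alpha$, such that the following hold for every $n\in(0,1]$.*

1. *The overlap $Q_n$ vanishes for $\Delta>\Delta_{\rm IT}(n)$ and is at least $c$ for $\Delta<\Delta_{\rm IT}(n)$.*
2. *For each $\Delta>\Delta_c$ and all sufficiently small $\varepsilon$, the BP overlap $m_k$ tends to zero. Thus BP is suboptimal on $(\Delta_c,\Delta_{\rm IT}(n))$, which contains the corresponding dense interval.*
3. *The threshold satisfies*
$$\frac{c^2}{12}\,n\le\frac{\Delta_{\rm IT}(n)}{\Delta_{\rm IT}(0)}-1\le(2\ln2-1)\,n .$$

By (1), part 3 says that the relative error of the dense threshold is $\Theta(1/d)$.

*Proof.* For part 1 we use a first moment restricted to small overlaps, as in the annealed Franz–Parisi method (see [19]). Let $L(Y\mid w)$ be the likelihood ratio with respect to $P_0$, and let $L$ be its prior average. Then $\mathbb E\ln L=NF_{N,n}(s)$.

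*Step 1: concentration of $\ln L$.* Let $L_{-i}$ be defined like $L$, without the answers of worker $i$. Let $k_i$ be the number of these answers. We have $L/L_{-i}\le2^{k_i}$. We also have $\mathbb E[L_{-i}/L]\le1$, so $\mathbb P(L/L_{-i}\le e^{-x})\le e^{-x}$. Hence
$$\mathbb E\ln^2(L/L_{-i})\le\mathbb Ek_i^2+2=O(1).$$

The labels are uniform, so $L$ and $L_{-i}$ do not change when all answers on one task are flipped. Their joint law can therefore be computed with all true labels equal to $+1$. The data of different workers are then independent. By the Efron–Stein inequality, $\ln L$ has variance $O(N)$.

*Step 2: the weight of small overlaps.* For a second configuration $(\boldsymbol\theta',\mathbf v')$, put
$$R_\theta=\frac1N\sum_i\theta_i\theta_i',\qquad R_v=\frac1M\sum_jv_jv_j',\qquad R=R_\theta R_v .$$
The Poisson generating function gives $\mathbb E[L(Y\mid w')\mid w]=e^{sMR}$, whatever the value of $n$.

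Fix $\bar s\in(s_0,s_c)$ and $\gamma\in(\bar s/s_c,1)$. Choose $\eta>0$ with $\gamma(1+\eta/(3\sigma^4))<1$, and set $c=\eta^2/(4\alpha\bar s)$. Let $W$ be the prior average over the second configuration of $\mathbf 1\{R\le c\}\,L(Y\mid w')$. Then
$$\mathbb EW=\mathbb E\big[\mathbf 1\{R\le c\}\,e^{sMR}\big],$$
where on the right the two configurations are independent samples of the prior. We claim that $\mathbb EW=O(1)$ for $s\le\bar s$.

By Hoeffding's inequality, the event $|R_\theta|>\eta$ contributes at most $2e^{\bar sMc-N\eta^2/2}=o(1)$. On the complementary event we use that, for large $N$,
$$sM|R|\le\gamma\Big(\frac{NR_\theta^2}{2\sigma^4}+\frac{MR_v^2}2\Big).$$
The variables $R_\theta$ and $R_v$ are independent. The inequalities of Bernstein and Hoeffding give
$$\mathbb P(|R_\theta|\ge x)\le2e^{-Nx^2/(2\sigma^4+2\eta/3)}\quad(0\le x\le\eta),\qquad\mathbb P(|R_v|\ge x)\le2e^{-Mx^2/2}\quad(x\ge0).$$
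By the choice of $\gamma$ and $\eta$, both exponential moments are bounded on this event. This proves the claim.

*Step 3: the jump.* Let $s_n<s\le\bar s$. By (13) there is $\delta>0$ with $F_{N,n}(s)\ge2\delta$. This holds for all large $N$ if $Q_n$ is the limit inferior, and along a subsequence otherwise.

Now draw the second configuration from the posterior. By Steps 1 and 2,
$$\mathbb P(R\le c)=\mathbb E[W/L]\le\mathbb P(\ln L<\delta N)+e^{-\delta N}\,\mathbb EW\longrightarrow0 .$$
Since $\mathbb ER=Q_{N,n}(s)$ and $|R|\le1$, we get $Q_n(s)\ge c$. Monotonicity extends this to all $s>s_n$, which proves part 1.

Part 2 follows from (15), because $\alpha s^2\sigma^4=(s/s_c)^2<1$ and $m_0=\varepsilon$.

For part 3, Theorem 1 gives $Q_0(s/(1-n))\ge Q_n(s)\ge c$ for all $s>s_0$ and $0<n<1$. Taking $n$ arbitrarily small shows that $J\ge c$. Now apply (16), together with $\sigma^2\le1$ and $\kappa_n-1\le(\kappa_1-1)n$. ∎

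## IV. Relevance of the Dense Limit for the Labels

### A. A lower bound that allows perfect workers

At $n=1$ a single answer can reveal a label, and Theorem 1 gives no lower bound on the error. Nevertheless, the gain on the labels is bounded by a universal factor. In this subsection the mean of $P_\theta$ is arbitrary. We measure accuracy on the products $v_1v_2$, which remain meaningful when the global sign cannot be identified.

**Theorem 4.** *Let the labels be uniform, let $n\in(0,1]$, and let $8s/3$ be regular. In model $n$ at budget $s$,*
$$\limsup_{N\to\infty}\mathbb E\langle v_1\rangle^2\le\limsup_{N\to\infty}\big(\mathbb E\langle v_1v_2\rangle^2\big)^{1/2}\le M_v^*(8s/3).\tag{19}$$
*The statement is false if $8/3$ is replaced by any constant smaller than $2$.*

*Proof.* For a posterior sample, $(\mathbb ER_v)^2\le\mathbb ER_v^2\le\mathbb E\langle v_1v_2\rangle^2+1/M$. This gives the first inequality.

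For the second, we bound the overlap on $w$ using the free energy, and convert this into a bound on the labels by a cavity argument. Put $C=8/3$ and $G(x)=-x\ln(1-x)$.

*Step 1: decorrelating the workers.* We use a vanishing amount of side information, following the idea of [20]. Let $U$ consist of observations of all $\theta_i$ through $\mathcal C_0(h)$. Let $\mathcal F$ be generated by $U$ and the answers on tasks $3,\dots,M$. Let $\mathbf b$ and $\Sigma$ be the mean and the covariance matrix of $\boldsymbol\theta$ given $\mathcal F$.

By (6), $\partial_h\mathbb E\|\mathbf b\|^2=\mathbb E\|\Sigma\|_F^2$. Since $0\le\|\mathbf b\|^2\le N$, there is a deterministic $h\le N^{-1/2}$ for which
$$\xi:=\|\Sigma\|_F/N\qquad\text{satisfies}\qquad\mathbb E\xi^2\le N^{-1/2}.$$
We reveal this $U$ from now on. Doing so can only increase $\mathbb E\langle v_1v_2\rangle^2$. Let $Q^U$ be the resulting overlap on $w$.

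*Step 2: an upper bound on $Q^U$.* Revealing $U$ increases each free energy by
$$I(U;Y)/N\le I(U;\boldsymbol\theta)/N\le h/2 .$$
Take $s'=(C-\kappa_n)s$. By (11) and (12),
$$\frac{\alpha_N}2s'Q^U\le F_{N,n}(s,s')-F_{N,n}(s)+\frac h2\le F_{N,0}(Cs)-F_{N,0}(s)+\frac h2 .$$
By (11), the last difference is at most $\frac{\alpha_N}2(C-1)s\,Q_{N,0}(Cs)$. Hence
$$Q^U\le\frac{C-1}{C-\kappa_n}\,Q^*(Cs)+o(1).\tag{20}$$

*Step 3: the answers on tasks 1 and 2.* These two tasks receive a Poisson$(2s/n)$ number $K$ of answers. The workers $i_a$ and tasks $j_a\in\{1,2\}$ of these answers are independent and uniform. Given them and $\mathcal F$, the law of $(v_1,v_2,y_1,\dots,y_K)$ is
$$p=2^{-K-2}\,\mathbb E\Big[\prod_{a\le K}\big(1+\sqrt n\,y_av_{j_a}\theta_{i_a}\big)\,\Big|\,\mathcal F\Big],$$
where the expectation is over $\boldsymbol\theta$ only. Let $\tilde p$ be the law obtained by replacing each $\theta_{i_a}$ with $b_{i_a}$.

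Conditionally on $\mathcal F$, every bounded function $g$ of $\boldsymbol\theta$ satisfies
$$\frac1N\sum_i\operatorname{Cov}(g,\theta_i)^2\le\frac{\|\Sigma\|_{\rm op}}N\operatorname{Var}g\le\xi\,\|g\|_\infty^2 .$$
Replace the factors in $p$ one at a time. At step $a$, apply this bound to the product of the first $a-1$ factors, which does not involve $i_a$. Averaged over the indices, the total variation distance between $p$ and $\tilde p$ is then at most $K4^K\sqrt\xi$. Since $K$ is tight and $\xi\to0$ in probability, the expected distance tends to zero.

Under $\tilde p$ and given $\mathcal F$, the two labels are observed through independent marked channels of strength $s$. The marks have second moment $u=\|\mathbf b\|^2/N$. Let $\hat v_1$ be the posterior mean of $v_1$ under $\tilde p$, set to zero on outcomes that are impossible under $\tilde p$. Let $V=\tilde{\mathbb E}[\hat v_1^2\mid\mathcal F]$. By (8),
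$$V\le1-e^{-su}.\tag{21}$$

The quantity $\mathbb E\langle v_1v_2\rangle^2$ is the supremum of $\mathbb E[2gv_1v_2-g^2]$ over functions $g$ of the data with $|g|\le1$. It therefore changes by $o(1)$ when $p$ is replaced with $\tilde p$, and
$$\mathbb E\langle v_1v_2\rangle^2=\mathbb EV^2+o(1).\tag{22}$$

*Step 4: a lower bound on $Q^U$.* Use $b_i\hat v_1$ as an estimator of $w_{i1}$. Given $\mathcal F$, the average $N^{-1}\sum_ib_i\theta_i$ has mean $u$ and variance at most $\xi$. Thus
$$Q^U\ge\frac1N\sum_i\mathbb E\big[2\theta_iv_1b_i\hat v_1-b_i^2\hat v_1^2\big]=\mathbb E\big[u(2v_1\hat v_1-\hat v_1^2)\big]+o(1)=\mathbb E[uV]+o(1).$$
By (21), $suV\ge G(V)$. The function $y\mapsto G(\sqrt y)=\sum_{k\ge1}y^{(k+1)/2}/k$ is convex. By Jensen's inequality,
$$G\big((\mathbb EV^2)^{1/2}\big)\le sQ^U+o(1).\tag{23}$$

*Step 5: comparison with the dense fixed point.* For uniform labels,
$$1-T_v(x)=e^{-x/2}\,\mathbb E\operatorname{sech}(\sqrt x\,Z)\le e^{-x/2}.\tag{24}$$
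Apply this at $x=Cs\,M_\theta^*(Cs)$ and use (3). This gives $Cs\,Q^*(Cs)\le2G(M_v^*(Cs))$. Together with (20) and (23),
$$\limsup_{N\to\infty}G\big((\mathbb EV^2)^{1/2}\big)\le\frac{2(C-1)}{C(C-\kappa_n)}\,G\big(M_v^*(Cs)\big).$$
For $C=8/3$ and $\kappa_n<1.39$, the prefactor is smaller than $1$. Since $G$ is continuous and strictly increasing, (22) yields (19).

*Step 6: no constant below 2 works.* Let $C<2$. The identity in (24) shows that $1-T_v(x)=e^{-x/2+o(x)}$ as $x\to\infty$. We can therefore choose $s$ large and $\delta>0$ small so that
$$e^{-s}+2\delta<1-T_v(Cs).$$
Take $n=1$ and $P_\theta=(1-\delta)\delta_1+\delta\,\delta_0$. Adjust $s$ slightly so that $Cs$ is regular. Estimate each label by its first answer, or by zero if there is none. The mean-squared error is at most $e^{-s}+2\delta$. Hence, for every $N$,
$$\mathbb E\langle v_1\rangle^2\ge1-e^{-s}-2\delta>T_v(Cs)\ge M_v^*(Cs).\qquad∎$$

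### B. Other assignments

In [5] a worker answers a given task at most once. We obtain such a model by keeping only the first answer on each pair. A pair is then answered with probability $1-e^{-s/(nN)}\sim d/M$, independently of the other pairs. We mark the quantities of this model by a tilde.

The expected number of discarded answers is $O(1)$, and each contributes at most $\ln2$ to the relative entropy. So $D-\tilde D=O(1)$. The computation in Lemma 1, restricted to unanswered pairs, gives $\partial_s\tilde D\le M\,\mathbb E\varphi_n(\widetilde{\langle w_{11}\rangle})$. Since $\varphi_n(x)-x^2/2$ is convex, the conditional Jensen inequality gives
$$\partial_s(D-\tilde D)\ge\frac M2\,(Q_{N,n}-\tilde Q_{N,n})\ge0 .$$
Integrating and using monotonicity in $s$, we obtain for every fixed $\delta\in(0,s)$
$$Q_{N,n}(s-\delta)-O(1/N)\le\tilde Q_{N,n}(s)\le Q_{N,n}(s).$$
The two models also have the same local limit, and discarding answers cannot improve the estimate of a label. It follows that (10), Proposition 1 and Theorems 2–4 hold with at most one answer per pair.

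The comparison does not extend to all assignments with fixed degrees. Suppose each worker answers exactly one task, $n=1$, and both priors are uniform on $\{\pm1\}$. The answers are then independent of the labels. Yet (1) gives $\Delta=\alpha$, which is below $\Delta_c=\sqrt\alpha$ whenever $\alpha<1$.

### C. The bitwise error rate

The optimal error rate $\mathrm{ER}=\frac12\mathbb E(1-|\langle v_1\rangle|)$ satisfies
$$2\,\mathrm{ER}\le1-\mathbb E\langle v_1\rangle^2\le4\,\mathrm{ER}.$$
The bounds on the mean-squared label error therefore carry over to the error rate up to a factor $2$.

The exact ordering of Theorem 1 does not carry over. Take $\theta\equiv1$, uniform labels and $\Delta=1$. The error rate is $e^{-1}/2\approx0.184$ for $n=1$, and $\mathbb P(Z>1)\approx0.159$ in the Gaussian model.

## V. Conclusion

On Poisson assignments, the dense limit of the DS model is a rigorous bound at every degree: it is the least favorable case for mean-squared error. For zero-mean reliabilities and unbiased labels, it overestimates the budget needed for inference by a factor of at most $\kappa_n\le2\ln2$. Crowds with rare experts and few tasks relative to the number of workers approach this factor. When the dense threshold exceeds $\Delta_c$, the first order transition and the hard phase persist at all admissible degrees, and the dense threshold is off by order $1/d$.

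Two limitations should be noted. The best constant in Theorem 4 is only located in the interval $[2,8/3]$. Also, the hard phase refers, as in [5], to the failure of message passing, here with $N\to\infty$ taken before the number of iterations. We prove no lower bound against general efficient algorithms.
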